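# Why SignMuon converges: Low Rank, Gaussian Entries, and a Guarantee on Random Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** SignMuon transmits only the entrywise sign of Muon's update. Smirnova and Kravatskiy showed that it can ascend on a linear function, found that it nevertheless matches Muon in experiments, and asked which property of ordinary problems explains this. We prove that on high-dimensional random problems low effective rank suffices. If the effective rank of an update is a fraction $\varepsilon$ of the width, its rescaled sign equals the update itself plus two errors, of relative size $O(\varepsilon^{1/2})$ in the spectral norm and $O(\varepsilon^{1/3})$ in the Frobenius norm. This holds at every step of training, with constants independent of the architecture and of the number of steps. Three guarantees follow at large width. Federated SignMuon with majority vote converges at the standard rate. With one extra scalar per step, SignMuon attains Muon's nuclear-norm bound down to an explicit floor. On deep networks with all layers trained and steps spectrally capped, its learning curve tends to Muon's as the ratio of batch size to width tends to zero. No result assumes alignment, and none needs gradient noise, dithering, rotations or error feedback.

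## 1 Introduction

The simplest one-bit version of Muon (Jordan et al. 2024) orthogonalizes the momentum and sends the signs of the result. Smirnova and Kravatskiy (2026) proved that this method, **SignMuon**, can increase a linear objective at every step, and that EF21 error feedback does not repair it. Yet in their experiments it matched Muon and beat the variants that provably converge. Their main open question asks for conditions, met by ordinary problems, under which it has a guarantee.

Low rank is a natural candidate, but it is not enough alone. Take the Kronecker product of their $4\times4$ counterexample with a Hadamard matrix and an $l\times l$ all-ones matrix. Both the sign and the polar factor respect Kronecker products, so SignMuon still ascends, and the rank is a fraction $1/l$ of the size.

Randomness is the other candidate, and the difficulty there is dependence. The first update may have random singular vectors. Later ones are functions of the same data and of all earlier signs, and their entries need not be Gaussian.

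We show that the two conditions work together. Every matrix computed during training on a random problem splits into orthogonal parts, one with Gaussian *entries* and one with the flat *spectrum* of a Gaussian matrix. A low-rank matrix is nearly orthogonal to every matrix with flat spectrum. Its entries are therefore nearly Gaussian, however it was computed. The sign acts on such entries as a linear map plus a remainder, and the remainder again has flat spectrum (Theorem 1).

This gives convergence of federated SignMuon (Theorem 2), Muon's spectral rate down to a floor (Theorem 3), and agreement of the two methods on deep networks (Theorem 4). It also separates the placements of the sign: signing before an exact oracle loses almost all of Muon's alignment (Corollary 1). All proofs are in the appendix.

## 2 Related Work

**Sign compression for Muon.** Mishra et al. (2026) combine SignMuon with the majority vote of Bernstein et al. (2019). Their revised analysis assumes that the vote is aligned with the gradient or the momentum. OLion (Wang, Shen and Zhang 2026) also signs an orthogonalized direction, and is analysed under structural conditions on the iterates. We derive alignment from the problem instead. Kim, Ozkara and Park (2026) study compositions of oracles more generally, and Paquette et al. (2026) compare the high-dimensional dynamics of Muon and SignSGD. Davis and Drusvyatskiy (2025) identify low stable rank of a layer's inputs as a condition favouring spectral steps.

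**Gaussian equivalence.** The factor $\sqrt{2/\pi}$ for the sign of a Gaussian is classical (Bussgang 1952). One entrywise nonlinearity is known to act on spectra as a linear map plus independent noise, for kernel matrices (Cheng and Singer 2013; Pennington and Worah 2017) and for orthogonally invariant matrices (Speicher and Wendel 2024). Bernard and Hruza (2023) study ensembles closed under both matrix and entrywise operations. We need arbitrarily many alternations of these operations, including the discontinuous sign, with an error that does not grow with their number.

**Diagram methods.** We expand in graph matrices (Ahn, Medarametla and Potechin 2016; see also Male 2020). The method follows the tree expansion of Jones and Pesenti (2024), and the notion of a program follows Yang (2020). Both concern vector iterates. For matrix iterates, series–parallel graphs take the place of trees.

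## 3 Problem Statement

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The alignment of two matrices is $\rho(G,D)=\langle G,D\rangle/(\|G\|_F\|D\|_F)$. For an SVD $M=U\Sigma V^\top$ and a function with $h(0)=0$, put $h(M)=Uh(\Sigma)V^\top$. Newton–Schulz oracles have this form, as does $\operatorname{clip}_K$, given by $h(\sigma)=\min\{\sigma,K\}$. Signs of zeros are resolved to $\pm1$ arbitrarily. Momentum is normalized so that its weights sum to one:

$$M_t=\frac{1-\mu}{1-\mu^t}\sum_{s=1}^t\mu^{t-s}G_s,\qquad 0\le\mu<1. \tag{1}$$

**Random problems.** Each index set, such as the neurons of a layer or the samples of a batch, has a *type* $a$ and size $n_a=\lfloor\lambda_an\rfloor$. There are finitely many types, the $\lambda_a>0$ are fixed, and $n\to\infty$. A matrix of type $(a,b)$ is $n_a\times n_b$, and $m$ denotes its smaller dimension.

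Initialization and data are built from finitely many independent *seeds*. A seed has a type $(a,b)$ with $a\ne b$, and i.i.d. $\mathcal N(0,1/n)$ entries. A *program* is a fixed finite list of matrices that starts with the seeds and continues by the following operations. "Bounded" means uniformly in $n$.

- **(O1)** Transposition, linear combination with bounded coefficients, and addition of a matrix of Frobenius norm $o(\sqrt n)$.
- **(O2)** A product $AB$ with matching inner types, where at least one factor has bounded spectral norm.
- **(O3)** A spectral map $h(A)$ with bounded Lipschitz constant. If $h$ is also nondecreasing with values in $[0,1]$, then $A$ may be any sum $\sum_sc_sA_sB_s$ of products of earlier matrices, with bounded $c_s$.
- **(O4)** An entrywise map $\psi[A_1,\dots,A_k]=n^{-1/2}\psi(\sqrt nA_1,\dots,\sqrt nA_k)$ on a type $(a,b)$ with $a\neq b$. The function $\psi$ is fixed, continuous, odd and of at most linear growth.
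- **(O5)** A vote $n^{-1/2}\operatorname{sign}\sum_{j=1}^N\operatorname{sign}Q^j$ of an odd number of signable matrices of one type. For $N=1$ this is the plain sign.

Here $Q$ is *signable* if three conditions hold for some $c>0$:

- its type $(a,b)$ has $a\ne b$ and is not used in (O4) in either order;
- $\|Q\|_F\ge c\sqrt n$;
- either $\operatorname{rank}Q\le m/3$, or at least $cn$ singular values of $Q$ equal $1$.

Signability will be verified in each application. The coefficients and the functions $h$ may depend on $n$ and on the seeds in any way.

**Assumption 1 (Random problem).** *The parameter $X$ has distinct row and column types. The point $X_0$ is computed from the seeds by (O1)–(O4). Each gradient used is computed by (O1)–(O4) from the seeds and the current iterate. Operation (O4) is not applied to the type of $X$.*

One example is the quadratic $\frac12\langle X,AXB\rangle$, with $A$ and $B$ the Gram matrices of spectral functions of seeds. Another is training one layer of a tanh network on Gaussian inputs labelled by a random teacher. Data may be reused or drawn afresh.

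## 4 Theory

### 4.1 The Sign of a Low-Rank Direction

Define the rescaled sign, which costs one bit per entry and one scalar:

$$\mathcal S(Q)=\sqrt{\frac\pi2}\,\|Q\|_F\,\frac{\operatorname{sign}Q}{\|\operatorname{sign}Q\|_F}.$$

Throughout, $\varepsilon\in(0,1]$ is fixed and $\delta=C\varepsilon^{1/3}$, where $C\ge3$ is an absolute constant chosen in Appendix A.4.

**Theorem 1 (The sign is linear at low rank).** *Almost surely the following holds for every program, along any subsequence of widths on which it is defined. Let $Q$ be a signable matrix of the program, and let $u=u(n)$ satisfy $\|Q\|_F\le u$ and $\|Q\|_*\le u\sqrt{\varepsilon m}$. Then for all large $n$,*

$$\mathcal S(Q)=Q+R+E,\qquad \|R\|\le\frac{3u}{\sqrt m},\qquad \|E\|_F\le\delta u. \tag{2}$$

If the effective rank $\|Q\|_*^2/\|Q\|_F^2$ is at most $\varepsilon m$, we may take $u=\|Q\|_F$, and then $\|R\|\le3\sqrt\varepsilon\,\|Q\|$. The compression error is comparable to $Q$ in the Frobenius norm. However, all but a small part of it is small in the norm that Muon uses.

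**Corollary 1 (After against before).** *Let $\delta\le1/8$, and let $M$ and $Q$ be signable matrices of a program, of the same type and of rank at most $\varepsilon m$. Almost surely, for all large $n$,*

$$\Bigl|\rho(M,\operatorname{sign}Q)-\sqrt{2/\pi}\,\rho(M,Q)\Bigr|\le2\delta,\qquad \rho\bigl(M,\operatorname{polar}(\operatorname{sign}M)\bigr)\le25\sqrt\varepsilon\,\rho\bigl(M,\operatorname{polar}(M)\bigr).$$

With $Q=h(M)$, signing after the oracle keeps a constant fraction of its alignment. Signing before an exact oracle keeps a vanishing fraction, because the oracle amplifies $R$ to the size of the signal. Smirnova and Kravatskiy observed the same order of the two placements.

### 4.2 Federated Learning

Each of $N$ clients, $N$ odd, forms a momentum $M_t^j$ from its own stochastic gradients. The server steps along the majority vote:

$$V_t=\operatorname{sign}\sum_{j=1}^N\operatorname{sign}h(M_t^j),\qquad X_t=X_{t-1}-\gamma\frac{V_t}{\|V_t\|_F},\qquad \gamma=O(\sqrt n).$$

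This is SignMuon with a constant step size and one bit in each direction. The oracle $h$ may depend on the momentum. We require it to be $1$-Lipschitz, with $h(\sigma)\ge\sigma/\kappa$ at the momentum's singular values. A fixed number of Newton–Schulz steps, with spectral or Frobenius normalization, has this form up to a positive factor that the sign discards.

Fix any tolerance $\omega>0$, and stop the run if some $\|M_t^j\|_F\le\omega\sqrt n$. Put $e_t=\max_j\|M_t^j-\nabla f(X_{t-1})\|_F$.

**Theorem 2 (Convergence of federated SignMuon).** *Let Assumption 1 hold. Suppose that the rows of $\nabla f$ and of all stochastic gradients lie in one subspace of dimension at most $\varepsilon m$, and that $\delta\le1/(8N\kappa)$. For every $T$, almost surely for all large $n$, each step $t\le T$ taken by the run satisfies*

$$\frac{\langle\nabla f(X_{t-1}),V_t\rangle}{\|V_t\|_F}\ge\frac{\|\nabla f(X_{t-1})\|_F}{2\kappa}-3\kappa e_t. \tag{3}$$

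*Suppose also that $\nabla f$ is $L_2$-Lipschitz in the Frobenius norm and that $f(X_0)-\inf f\le F$. Then either the run stops, at a point where $\|\nabla f\|_F\le\omega\sqrt n+e_t$, or*

$$\frac1T\sum_{t=1}^T\|\nabla f(X_{t-1})\|_F\le2\kappa\Bigl(\frac F{\gamma T}+\frac{L_2\gamma}2+\frac{3\kappa}T\sum_{t=1}^Te_t\Bigr). \tag{4}$$

The rank hypothesis holds whenever the layer's inputs span at most $\varepsilon m$ dimensions. The admissible $\varepsilon$ does not depend on $T$, on the smoothness or on the conditioning.

With exact gradients, $e_t\le L_2\gamma\mu/(1-\mu)$, so $\gamma\propto T^{-1/2}$ makes (4) of order $T^{-1/2}$. Unbiased noise of variance $\sigma_0^2$ adds at most $\sigma_0\sqrt{N(1-\mu+1/t)}$ to $\mathbb Ee_t$, since the weights in (1) are at most $1-\mu+1/t$. The tuning $1-\mu=T^{-1/2}$, $\gamma\propto T^{-3/4}$ of Cutkosky and Mehta (2020) then gives the right side of (4) a mean of order $T^{-1/4}$.

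### 4.3 Centralized Learning: The Spectral Rate

Theorem 2 is Euclidean and depends on $\kappa$. The next result uses Muon's own geometry, allows arbitrarily sharp oracles, and allows inputs of full rank.

Let $f(X)=\ell(XH)$, where $\ell\ge0$ and $\nabla\ell$ is $\beta$-Lipschitz in the Frobenius norm. Then $f$ is smooth in the spectral norm with constant $L=\beta\|H\|_F^2$. We use the natural scaling, in which $L$ and $F=f(X_0)$ are of order $n$. Put $k=\varepsilon m$, and let the constants $\vartheta>0$ and $\alpha\le1/2$ satisfy

$$\min_{\operatorname{rank}H'\le k/2}\|H-H'\|_F\le\vartheta\|H\|_F,\qquad \delta\max\Bigl\{1,\frac{\sqrt k\,\|H\|}{\|H\|_F}\Bigr\}\le\alpha.$$

**Theorem 3 (Muon's bound at one bit).** *Let Assumption 1 hold, with exact gradients. Run $X_t=X_{t-1}-\eta\,\mathcal S(h(M_t))$ with*

$$h(\sigma)=\min\{1,\sigma/\tau\},\qquad \tau=\frac{2\vartheta\sqrt{2LF}}k,\qquad \eta=\sqrt{\frac{2F}{c_\mu LT}},\qquad c_\mu=\frac{1+\mu}{1-\mu}.$$

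*For every $T$, almost surely for all large $n$,*

$$\min_{t<T}\|\nabla f(X_t)\|_*\le\Bigl(\frac32+9\alpha\Bigr)\sqrt{\frac{2c_\mu LF}T}+(2\alpha+4\vartheta)\sqrt{2LF}. \tag{5}$$

For uncompressed Muon, the same argument and step size give (5) with $\alpha=\vartheta=0$. If $\operatorname{rank}H\le k/2$, then $\vartheta$ and the threshold $\tau$ may be arbitrarily small. For a given shape of the nonzero spectrum of $H$, the floor is then of order $\varepsilon^{1/3}$. Thus $\varepsilon\lesssim T^{-3/2}$ preserves Muon's rate for $T$ steps.

### 4.4 Deep Networks

Consider $p$ layers of width $n$ and batches of size $r=\lfloor\varepsilon n\rfloor$:

$$Z_i=W_iH_{i-1},\qquad H_i=\varphi[Z_i],\qquad \text{loss}=\frac1{2r}\|H_p-Y\|_F^2.$$

The activation $\varphi$ is odd, and $\varphi'$ is bounded and Lipschitz. The initial weights are seeds. Each input batch $H_0$ is a seed, reused or fresh. Its target $Y$ is the output of an independently initialized network of the same form.

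All layers are trained. The momentum $M$ of a layer is formed from $r$ times its gradient. Fix a nondecreasing Lipschitz oracle $h$ with values in $[0,1]$, and fix any $K\ge2$. We compare two runs from the same seeds:

$$\text{Muon: }W\leftarrow W-\eta_th(M),\qquad \text{SignMuon: }\widetilde W\leftarrow\widetilde W-\eta_t\operatorname{clip}_K\mathcal S\bigl(h(\widetilde M)\bigr).$$

**Theorem 4 (SignMuon follows Muon).** *Fix $p,\varphi,h,K,\mu,T$ and the step sizes. For every $\omega>0$ there is $\varepsilon_0>0$ such that the following holds for each $\varepsilon<\varepsilon_0$, almost surely for all large $n$. At every step $t\le T$, the two losses differ by at most $\omega$, and $\|\widetilde H_i-H_i\|_F\le\omega\sqrt r$ in every layer.*

The step sizes are arbitrary constants, so no linearization around the initial weights is involved. The last batch may be fresh, so test losses are covered too. The cap is applied by the receiver and may be arbitrarily large. It guards against a few outlying singular values, which our proof cannot otherwise exclude.

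## 5 Conclusion

On random problems, a training run of any fixed length does not reach the low-rank counterexamples to SignMuon. Its low-rank updates have nearly Gaussian entries, and signing them adds an error that is mostly small in Muon's geometry. This answers the question of Smirnova and Kravatskiy for such problems.

The results are asymptotic, and the width they require depends on $T$ in a way we do not quantify. They use Gaussian-based data and odd activations. They do not cover updates whose effective rank is close to the width, as in the synthetic benchmark of Smirnova and Kravatskiy. That case remains open, as does removing the floor in Theorem 3 and the cap in Theorem 4.

## References

- Ahn, Medarametla, Potechin (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.
- Bernard, Hruza (2023). Structured random matrices and cyclic cumulants: a free probability approach. arXiv:2309.14315.
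- Bernstein, Zhao, Azizzadenesheli, Anandkumar (2019). signSGD with majority vote is communication efficient and fault tolerant. *ICLR*.
- Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Bussgang (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report.
- Cheng, Singer (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Davis, Drusvyatskiy (2025). When do spectral gradient updates help in deep learning? Preprint.
- Dozier, Silverstein (2007a). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98.
- Dozier, Silverstein (2007b). Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. *J. Multivariate Anal.* 98.
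- Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Jones, Pesenti (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks.
- Kim, Ozkara, Park (2026). Optimizing large language models with chained LMOs. arXiv:2610.10975.
- Louart, Liao, Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- Male (2020). Traffic distributions and independence. *Mem. Amer. Math. Soc.* 267.
- Mishra et al. (2026). SignMuon: communication-efficient distributed Muon optimization. arXiv:2605.16311.
- Paquette et al. (2026). Phases of Muon: when Muon eclipses SignSGD. arXiv:2605.09552.
- Pennington, Worah (2017). Nonlinear random matrix theory for deep learning. *NeurIPS*.
- Smirnova, Kravatskiy (2026). Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.
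- Speicher, Wendel (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943.
- Voiculescu (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.
- Wang, Shen, Zhang (2026). OLion: approaching the Hadamard ideal by intersecting spectral and $\ell_\infty$ implicit biases. arXiv:2602.01105.
- Yang (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.

## A Appendix

### A.1 Preliminaries

For matrices of type $(a,b)$, put $\langle A,B\rangle_n=\frac n{n_an_b}\langle A,B\rangle$ and $|A|^2=\langle A,A\rangle_n$. Thus $|A|$ is the root mean square of the entries of $\sqrt nA$. The *singular law* of $A$ is the empirical law of its $m$ singular values. By Mirsky's inequality, it is a Lipschitz function from $|\cdot|$ to the Wasserstein distance $W_2$.

We use two matrix inequalities:

$$\|h(A)-h(B)\|_F\le\operatorname{Lip}(h)\|A-B\|_F, \tag{6}$$

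$$\|h(A)-h(B)\|_F^2\le2\operatorname{Lip}(h)\|A-B\|_*\quad\text{if $h$ is nondecreasing with values in }[0,1]. \tag{7}$$

To prove them, pass to symmetric dilations and extend $h$ to an odd function. In terms of eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, the squared distance is $\sum_{ij}(h(a_i)-h(b_j))^2\langle u_i,v_j\rangle^2$. This gives (6). For monotone $h$ the sum is at most $\operatorname{Lip}(h)\langle h(A)-h(B),A-B\rangle$, which gives (7).

We also use Wick products, the Wiener chaos decomposition and hypercontractivity (Janson 1997), Gaussian concentration, and the following results.

- **Marchenko–Pastur.** The singular law of a seed converges to an atomless law supported in $[0,\sqrt{\lambda_a}+\sqrt{\lambda_b}]$.
- **Dozier and Silverstein (2007a, b).** Let $Y$ have a deterministic limiting singular law, let $\Gamma$ be an independent seed, and let $c\neq0$. Then the singular law of $Y+c\Gamma$ converges almost surely to a law with no atom in $(0,\infty)$.
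- **Gaussian isoperimetry (Borell 1975).** A set of standard Gaussian measure $1/2$ has Gaussian perimeter at least $1/\sqrt{2\pi}$.

### A.2 Diagrams and their products

A *diagram* $D$ is a finite multigraph with typed vertices and two *marks*, the source and the sink, which may coincide. Each edge carries a seed whose types are those of its endpoints. No unmarked vertex is isolated. Exchanging the marks gives $D^\top$. If $D$ has $v$ vertices, define

$$\Phi(D)_{ij}=n^{-(v-1)/2}\sum_\pi\ :\!\prod_e g_{\pi(e)}\!:\ .$$

Here $\pi$ ranges over injective labellings of the vertices by indices of their types that send the source to $i$ and the sink to $j$. Index sets of different types are disjoint. The variable $g_{\pi(e)}$ is $\sqrt n$ times the selected entry of the seed on $e$. The colons denote the Wick product. Extend $\Phi$ linearly.

For diagrams with distinct marks and distinct indices $i,j$, orthogonality of Wick monomials gives

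$$n\,\mathbb E\,\Phi(D)_{ij}\Phi(D')_{ij}\to\langle D,D'\rangle:=\operatorname{Iso}(D,D')\prod_{w\text{ unmarked}}\lambda_{\operatorname{type}(w)}. \tag{8}$$

The factor $\operatorname{Iso}$ counts isomorphisms, on vertices and edges, that preserve marks, types and seeds. The one-vertex diagram of type $a$ has $\Phi=I$. We give it squared norm $1/\lambda_a$ and make it orthogonal to all diagrams with distinct marks.

*Series composition* identifies the sink of one diagram with the source of the next. *Parallel composition*, written $\parallel$, identifies the sources and identifies the sinks. Define recursively:

- A single edge is both a *letter* and a *branch*.
- A parallel composition of an odd number $k\ge3$ of branches is a letter.
- A series composition of $k\ge2$ letters is a branch, provided its marks have different types.

A *word* is any series composition of letters, or a single vertex. Call a diagram *Eulerian* if its vertices of odd degree are exactly its two marks, or if it has none and the marks coincide. By induction, words are Eulerian and have the following properties.

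- **(G1)** Every vertex of a word lies on a simple path from source to sink.
- **(G2)** The unmarked vertices that separate source from sink are exactly the junctions between letters.
- **(G3)** A branch other than an edge has no edge joining its marks, and stays connected when they are deleted.

A finite sum $\sum_Dc_D(n)\Phi(D)$ is *negligible* if every $c_D(n)=O(n^{-1/2})$. Write $\simeq$ for equality up to a negligible sum.

**Lemma 1 (Product rules).** *For diagrams with distinct marks, the entrywise product $\sqrt n\,\Phi(D)\circ\Phi(D')$ is a combination of diagram matrices with bounded coefficients. For Eulerian diagrams the same holds for $\Phi(D)\Phi(D')$, and only Eulerian diagrams occur. For branches $b,b_j$, and for letters $x,y_j$ where $x$ has sink type $c$,*

$$\sqrt n\,\Phi(b)\circ\Phi(b_1\parallel\dots\parallel b_k)\simeq\Phi(b\parallel b_1\parallel\dots\parallel b_k)+\sum_j\langle b,b_j\rangle\,\Phi\bigl(\parallel_{i\ne j}b_i\bigr), \tag{P}$$

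$$\Phi(x)\Phi(y_1\cdots y_k)\simeq\Phi(xy_1\cdots y_k)+\lambda_c\langle x^\top,y_1\rangle\,\Phi(y_2\cdots y_k). \tag{S}$$

**Proof.** Group the pairs of labellings by the vertices they share. A product of two Wick monomials is a sum over partial pairings of equal variables, with the paired edges deleted.

Call a vertex *dead* if it is unmarked in the result and loses all its edges. A dead vertex is shared, and so are all its neighbours. Call the other shared vertices *survivors*, and let $d$ be their number. Summing over the label of a dead vertex of type $a$ gives a factor $\lambda_an+O(1)$. Comparing normalizations, the resulting diagram has coefficient of order

$$n^{(2-d)/2}\ \text{ in an entrywise product},\qquad n^{(1-d)/2}\ \text{ in a matrix product}.$$

In an entrywise product both marks survive, so $d\ge2$. In a matrix product, let $o$ be the vertex carrying the summation index. By parity, $o$ is connected in $D$ to the source. If there were no survivor, this whole component would be dead, including the source, which is marked. Hence $d\ge1$. The coefficients are therefore bounded, and deleting pairs of edges preserves parities. It remains to list the terms with the least possible $d$.

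*Rule (P).* Only the marks survive. If no other vertex is shared, then either nothing is paired, or $b$ is an edge paired with an edge $b_j$. If another vertex is shared, it is dead. By (G3), so are all unmarked vertices of $b$ and of one $b_j$, and the pairing is an isomorphism $b\to b_j$. Summing over these isomorphisms gives $\langle b,b_j\rangle$.

*Rule (S).* There is one survivor $z$. Suppose first that $z=o$. By (G1), any other shared vertex would be joined to the source of $x$ by a path avoiding $o$. That path would be entirely dead, which is impossible. So only $o$ is shared, which gives the first term.

Suppose now that $z\ne o$. Every vertex of $x$ reachable from $o$ without meeting $z$ is dead. By (G2), $z$ is the source of $x$. By (G1), all other vertices of $x$ are then dead, so all its edges are paired. In the word $y_1\cdots y_k$, the dead vertices form the component of $o$ after $z$ is deleted, and this component does not contain the sink. Hence $z$ is the sink or a junction, and the pairing is an isomorphism from $x^\top$ to some $y_1\cdots y_j$. By (G2), $j=1$. Summing over isomorphisms gives the second term, with the factor $\lambda_c$ coming from $o$. $\blacksquare$

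Rule (P) is the recursion for Wick products of Gaussian variables. Rule (S) is the recursion for independent Gaussian matrices in free probability (Voiculescu 1991).

### A.3 The limit of a program

**The limit space.** Let $\mathcal H_{ab}$ be the completion, under (8), of the span of the words of type $(a,b)$. Write $\|\cdot\|_2$ for its norm. By (G2), words of different lengths are orthogonal. For words of equal length, the inner product is the product of the inner products of their letters, times one $\lambda$ for each junction.

For $a\ne b$, let $\mathcal G\subset\mathcal H_{ab}$ be the closed span of the branches, realized as a Gaussian Hilbert space. The words of this type are exactly the parallel compositions of an odd number of branches. By (G3), their inner products are the permanents of $(\langle b_i,b_j'\rangle)$, as for Wick products.

The chaos decomposition therefore identifies $\mathcal H_{ab}$ with the odd square-integrable functions of $\mathcal G$, and

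$$\mathcal H_{ab}=\mathcal G\oplus\mathcal N,$$

where $\mathcal N$ is the closed span of the letters that are not edges. Let $\Pi$ be the projection onto $\mathcal G$. From now on, "letter" also means any element of the closed span of the letters of one type.

**The event.** The entries of $\sqrt n\,\Phi(D)$, or of $\Phi(D)$ when the marks coincide, are polynomials of fixed degree with bounded second moments. By hypercontractivity and Borel–Cantelli, almost surely their maximum is $O(n^{1/4})$ for every $D$. We fix a realization in this event. Negligible sums then tend to zero in $|\cdot|$ and in normalized trace.

Let $P,P'$ denote finite combinations of words. By (S), $\Phi(P)\Phi(P')^\top\simeq\Phi(P'')$ for some $P''$. Words with edges have zero diagonal, so the normalized trace converges to a constant. Taking expectations and using (8) identifies this constant:

$$\langle\Phi(P),\Phi(P')\rangle_n\to\langle P,P'\rangle.$$

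Say that a sequence of matrices $A$ *has limit* $\hat A\in\mathcal H_{ab}$ if there are $P_j\to\hat A$ with $\lim_j\limsup_n|A-\Phi(P_j)|=0$. Limits preserve inner products. A sequence that is approximated arbitrarily well by sequences with limits has a limit itself. By a diagonal argument, every element of $\mathcal H_{ab}$ is a limit.

We pass to subsequences freely. In particular, we may assume that the coefficients of a program converge, and that its functions $h$ converge locally uniformly.

**Lemma 2 (Entries, spectra and operations).**

1. *If $A_1,\dots,A_k$ have type $(a,b)$, $a\ne b$, and have limits, then the symmetrized joint empirical law of the entries of $\sqrt nA_1,\dots,\sqrt nA_k$ converges in $W_2$ to the law of $(\hat A_1,\dots,\hat A_k)$.*
2. *If $A$ has a limit, its singular law converges to a law determined by $\hat A$. Every letter $x$ is the limit of matrices of spectral norm at most $(\sqrt{\lambda_a}+\sqrt{\lambda_b})\|x\|_2$.*
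3. *Operations (O1)–(O4) preserve the existence of limits. The limit of $\psi[A_1,\dots,A_k]$ is $\psi(\hat A_1,\dots,\hat A_k)$, even if $\psi$ is only continuous almost everywhere for the law of these arguments.*

**Proof.** *Item 1.* For branches, (P) and the convergence of inner products show that the empirical moments of even degree converge to the Gaussian ones. The symmetrized law thus converges with all its moments. By (P), each $\Phi(P)$ is, up to a negligible sum, the corresponding polynomial applied entrywise to branch matrices. This proves the claim for matrices $\Phi(P)$, and approximation gives the general case.

*Item 2.* In (S), multiplication by a letter acts as a bounded operator on the span of words. Hence the singular law of $\Phi(P)$ converges, with all its moments, to a compactly supported law. Mirsky's inequality extends the convergence to every matrix with a limit.

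For a finite combination $x$ of letters, the moments computed from (S) depend only on $\|x\|_2$ and the types. They are therefore those of $\|x\|_2$ times a seed. By continuity the same singular law holds for all letters. Clipping at the edge of this law does not change the limit.

*Item 3.* Operation (O1) is immediate. For (O4), the variable $\psi(\hat A)$ is odd and square integrable, so it lies in $\mathcal H_{ab}$. Item 1 gives

$$|\psi[A]-\Phi(P)|^2\to\mathbb E\bigl(\psi(\hat A)-P\bigr)^2\quad\text{for every }P,$$

because the integrand is even, almost everywhere continuous and of quadratic growth.

For a spectral map, approximate $h$ by odd polynomials, uniformly on the limiting support for $\Phi(P)$. Since all moments converge, these polynomials in $\Phi(P)$ approximate $h(\Phi(P))$ in every normalized Schatten norm of finite order. They have limits by (S). Inequality (6) extends this to $h(A)$.

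For (O2), suppose first that $\|A\|,\|B\|\le K$. If $\Phi(P)$ approximates $A$, then so does $\operatorname{clip}_K\Phi(P)$, by (6). The difference has spectral norm at most $2K$, so it is also small in the normalized Schatten $4$-norm. Thus $A$ and $B$ are approximated in that norm by polynomials in matrices $\Phi(P)$. Hölder's inequality and (S) give a limit for $AB$. If only one factor is bounded, approximate the other in $|\cdot|$ by $\Phi(P)$ clipped above its limiting support.

Finally, for the second form of (O3), approximate all factors by bounded ones in the same way. Then use (7) together with

$$\|AB-A'B'\|_*\le\|A-A'\|_F\|B\|_F+\|A'\|_F\|B-B'\|_F. \tag{9}$$

This completes the proof. $\blacksquare$

To include the exact sign, we must show that entries do not accumulate at its discontinuity.

**Lemma 3 (No ties).** *Every matrix of a program has a limit. The limit $q$ of a signable matrix satisfies $\mathbb P(q=0)=0$.*

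**Proof.** We induct along the program. Once the second claim holds for the inputs of a vote, Lemma 2 gives the vote its limit. The treatment of exact zeros then affects a vanishing fraction of the entries.

*The letters in use.* At a given stage, let $\mathcal L$ be spanned by the seeds and the $\mathcal N$-components of all earlier outputs of (O4) and (O5), together with their transposes. Let $\mathcal F$ be the closed span of the words with letters in $\mathcal L$. For distinct types, $\mathcal F=(\mathcal G\cap\mathcal F)\oplus(\mathcal N\cap\mathcal L)$. We maintain two facts:

- all limits so far lie in $\mathcal F$;
- the elements of $\mathcal N\cap\mathcal L$ are measurable with respect to $\mathcal G\cap\mathcal F$.

Choose bounded representatives of a basis of $\mathcal L$, using Lemma 2(2). Rule (S) extends to them by continuity. Noncommutative polynomials in these representatives therefore have limits dense in $\mathcal F$. Using them in place of $\Phi(P)$ in the proof of Lemma 2(3) shows that (O1)–(O3) preserve $\mathcal F$.

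An entrywise output is measurable with respect to $\mathcal G\cap\mathcal F$, so its Gaussian component lies in that space. Adding its $\mathcal N$-component to $\mathcal L$ restores both facts.

*The dichotomy.* Let $q\neq0$ be the limit of a signable matrix. Let $v_1,v_2,\dots$ be the limits of the earlier votes of its type. No other entrywise operation has that type. Hence $q=g+w$, where $g\in\mathcal G$ and $w$ is a combination of the $v_s$. The variable $w$ takes finitely many values. If $g\ne0$, it follows that $\mathbb P(q=0)=0$.

Suppose that $g=0$. Take the least $s$ with $q\in\operatorname{span}(v_1,\dots,v_s)$, and consider $\mathcal L$ and $\mathcal F$ just before $v_s$ is computed. The $\mathcal N$-component of $v_s$ is not in $\mathcal L$. Otherwise $v_s$ minus a combination of earlier votes would be both Gaussian and finitely valued, hence zero, contradicting minimality. Therefore $q=y+z$, with $y\in\mathcal F$ and $z\ne0$ a letter orthogonal to $\mathcal L$.

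Rule (S) assigns the same moments to orthonormal letters as to independent seeds. Approximate $y$ by polynomials in a basis of $\mathcal L$ and apply Mirsky's inequality. This shows that $q$ has the limiting singular law of $Y+\|z\|_2\Gamma$, with $\Gamma$ a seed independent of $Y$.

By Dozier and Silverstein, this law has no atom at $1$. Nor can it have mass $2/3$ or more at zero. If it did, so would the law for $Y-\|z\|_2\Gamma$. Subtracting, the law of $\Gamma$ would have mass at least $1/3$ at zero, contrary to Marchenko–Pastur. Both alternatives in the definition of signability are excluded, so $g\neq0$. $\blacksquare$

### A.4 Proof of Theorem 1 (The sign is linear at low rank)

It suffices to show that every subsequence has a further one along which (2) holds for large $n$. So let $q$ be the limit of $Q/|Q|$. Write $q=g+\nu$ with $g=\Pi q$, and put $\theta=\|\nu\|_2$.

**Part 1: the entries are nearly Gaussian.** By Lemma 2(2), $\nu$ is the limit of matrices $A$ with $\|A\|\le(\sqrt{\lambda_a}+\sqrt{\lambda_b})\theta$. We have $\theta^2=\lim\langle Q,A\rangle_n/|Q|$ and $\langle Q,A\rangle\le\|Q\|_*\|A\|$. Hence

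$$\theta\le\liminf_n\frac{2\|Q\|_*}{\sqrt m\,\|Q\|_F}. \tag{10}$$

This bound does not involve the program.

**Part 2: the sign is stable.** Suppose that $0<\theta\le1/2$, and let $\xi\in\mathcal G$ have unit variance. The signs of $q$ and $g$ differ only where $|g|\le|\nu|$. For $0<w\le1$,

$$\mathbf 1\{|g|\le|\nu|\}\le\mathbf 1\{|g|\le w\}+\frac{|\nu|}{|g|}\mathbf 1\{|g|>w\}.$$

The variance of $g$ lies in $[3/4,1]$, so $\mathbb E[\xi^2\mid g]\le1+2g^2$. It follows that

$$\mathbb E\,|\xi|\mathbf 1\{|g|\le w\}=O(w),\qquad \mathbb E\,\xi^2g^{-2}\mathbf 1\{|g|>w\}=O(1/w).$$

Apply Cauchy–Schwarz to the term containing $\nu$, and take $w=\theta^{2/3}$. For an absolute constant $C_0$, this gives

$$\mathbb E\,|\xi|\,|\operatorname{sign}q-\operatorname{sign}g|\le C_0\theta^{2/3}. \tag{11}$$

With $\bar g=g/\|g\|_2$, we have $\Pi\operatorname{sign}g=\sqrt{2/\pi}\,\bar g$ and $\|\bar g-q\|_2\le2\theta$. Taking the supremum over $\xi$ in (11) yields

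$$\bigl\|\sqrt{\pi/2}\,\Pi\operatorname{sign}q-q\bigr\|_2\le C_1\theta^{2/3},\qquad C_1:=2C_0+4. \tag{12}$$

For $\theta=0$ or $\theta>1/2$, (12) is immediate. We set $C=2C_1$.

**Part 3: the decomposition.** The limit of $\mathcal S(Q)/|Q|$ is $\sqrt{\pi/2}\operatorname{sign}q$. Its $\mathcal N$-component is a letter of norm at most $\sqrt{\pi/2}$. Let $R/|Q|$ be the representative of this letter from Lemma 2(2). Then

$$\|R\|\le(\sqrt{2\pi}+o(1))\frac{\|Q\|_F}{\sqrt m}\le\frac{3u}{\sqrt m}.$$

Put $E=\mathcal S(Q)-Q-R$. By (10), $\theta\|Q\|_F\le(2\sqrt\varepsilon+o(1))u$. By (12), for large $n$,

$$\|E\|_F\le C_1(\theta\|Q\|_F)^{2/3}\|Q\|_F^{1/3}+o(u)\le\delta u.\qquad\blacksquare$$

**Proof of Corollary 1.** Apply (2) with $u=\|Q\|_F$, and use $\|M\|_*\le\sqrt{\varepsilon m}\,\|M\|_F$. Since $3\sqrt\varepsilon\le\delta$, this gives the first claim.

For the second, apply (2) to $M$ with $u=\|M\|_F$, and let $D=\mathcal S(M)-M$. Projecting $D=R+E$ onto its column space gives

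$$u/4\le(\sqrt{\pi/2}-1)u\le\|D\|_F\le3u\sqrt{\operatorname{rank}(D)/m}+u/8.$$

So $\operatorname{rank}D\ge m/576$. Since $\varepsilon\le24^{-3}$, the matrix $\operatorname{sign}M$ has rank at least $m/625$. Therefore

$$\rho(M,\operatorname{polar}(\operatorname{sign}M))\le\frac{25\|M\|_*}{\sqrt m\,\|M\|_F},\qquad\text{whereas}\qquad \rho(M,\operatorname{polar}(M))\ge\frac{\|M\|_*}{\sqrt{\varepsilon m}\,\|M\|_F}.\qquad\blacksquare$$

### A.5 Proof of Theorem 2 (Convergence of federated SignMuon)

**Lemma 4 (A Gaussian vote).** *Let $g_1,\dots,g_N\in\mathcal G$ have unit variance, with $N$ odd. Then $\Pi\operatorname{sign}\sum_j\operatorname{sign}g_j=\sum_jc_jg_j$, where $0\le c_j\le\sqrt{2/\pi}$ and $\sum_jc_j\ge\sqrt{2/\pi}$.*

**Proof.** Suppose that the $g_j$ are linearly independent. Let $p_j$ be the probability, given $g_j=0$, that the other signs sum to zero. Gaussian integration by parts gives $c_j=\sqrt{2/\pi}\,p_j$.

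The set on which the vote is $+1$ has measure $1/2$ and Gaussian perimeter $\sum_jp_j/\sqrt{2\pi}$. By isoperimetry, $\sum_jp_j\ge1$. In the general case, perturb the $g_j$ by small independent Gaussians and take a convergent subsequence of the coefficients. $\blacksquare$

**Proof of Theorem 2.** Suppose that (3) fails at some step $t\le T$ for infinitely many $n$, and restrict to these $n$. The run has not stopped. So all oracle outputs up to step $t$ have norm at least $\omega\sqrt n/\kappa$ and rank at most $\varepsilon m\le m/3$. They are signable, and the run up to step $t$ is a program.

Let $Q^j=h(M_t^j)$, and let $q_j$ be the limit of $Q^j/|Q^j|$. By (10), $\|q_j-\Pi q_j\|_2\le2\sqrt\varepsilon$. The votes of $(q_j)$ and of $(\Pi q_j)$ differ by at most the sum of the absolute differences of the individual signs. Thus (11), Lemma 4 and the argument of Part 3 give, for large $n$,

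$$\frac{V_t}{\|V_t\|_F}=\sum_jc_j\frac{Q^j}{\|Q^j\|_F}+R+E,\qquad\|R\|\le\frac3{\sqrt m},\qquad\|E\|_F\le N\delta.$$

Write $G=\nabla f(X_{t-1})$. Since $\operatorname{rank}G\le\varepsilon m$,

$$|\langle G,R+E\rangle|\le(3\sqrt\varepsilon+N\delta)\|G\|_F\le\frac{\|G\|_F}{4\kappa}.$$

The oracle satisfies $\rho(M_t^j,Q^j)\ge1/\kappa$. Hence

$$\frac{\langle G,Q^j\rangle}{\|Q^j\|_F}\ge\frac{\|G\|_F}{\kappa}-2e_t.$$

If this lower bound is nonnegative, then (3) follows from $\sum_jc_j\ge\sqrt{2/\pi}>3/4$. Otherwise $\|G\|_F<2\kappa e_t$, and the right side of (3) is at most $-\|G\|_F$, so (3) follows from Cauchy–Schwarz. Either case contradicts the choice of subsequence.

Finally, substitute (3) into

$$f(X_t)\le f(X_{t-1})-\gamma\frac{\langle G,V_t\rangle}{\|V_t\|_F}+\frac{L_2\gamma^2}2$$

and sum over $t$ to obtain (4). The bound at a stopping point is the triangle inequality. $\blacksquare$

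### A.6 Proof of Theorem 3 (Muon's bound at one bit)

Put $\Delta_t=\nabla\ell(X_{t-1}H)$. Then $M_t=\bar\Delta_tH^\top$, where $\bar\Delta_t$ is the average (1) of the $\Delta_s$. Define

$$B=\sqrt{2c_\mu LF/T}=c_\mu L\eta=\frac{2F}{\eta T},\qquad b=(2\vartheta+\alpha)\sqrt{2LF}.$$

Call step $t$ *active* if

$$(1-\alpha)\|M_t\|_*>b+\tfrac12\bigl(1+(1+2\alpha)^2\bigr)B. \tag{13}$$

Pass to a subsequence on which the set of active steps does not depend on $n$. We show by induction that if steps $1,\dots,t$ are active, then the run through step $t$ is a program and, for large $n$,

$$\|\mathcal S(h(M_t))H\|_F\le(1+2\alpha)\|H\|_F,\qquad f(X_t)<f(X_{t-1})-F/T. \tag{14}$$

**Part 1: Theorem 1 applies.** By the induction hypothesis, $f(X_s)\le F$ for $s<t$. Since $\|\nabla\ell\|_F^2\le2\beta\ell$, we have $\|\bar\Delta_t\|_F\le\sqrt{2\beta F}$. So the singular values of $M_t$ beyond the first $k/2$ sum to at most $\vartheta\sqrt{2LF}=\tau k/2$. For $Q=h(M_t)$ this gives

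$$\|Q\|_F^2\le\|Q\|_*\le k,\qquad \|M_t\|_*-\langle M_t,Q\rangle\le\sum_i\min\{\sigma_i,\tau\}\le\tau k.$$

By (13), $\sum_i(\sigma_i-\tau)_+\ge B/2$, which is of order $n$. Also $\|M_t\|_F\le\sqrt{2\beta F}\,\|H\|=O(\sqrt n)$. By Cauchy–Schwarz, at least $cn$ singular values exceed $\tau$, for some $c>0$. Hence $Q$ is signable, and Theorem 1 applies with $u=\sqrt k$.

**Part 2: descent.** We obtain $\|R\|\le\alpha$ and $\|E\|_F\|H\|\le\alpha\|H\|_F$. These bounds give the first claim of (14), and also

$$\langle M_t,\mathcal S(Q)\rangle\ge(1-\alpha)\|M_t\|_*-\tau k-\|\bar\Delta_t\|_F\|EH\|_F\ge(1-\alpha)\|M_t\|_*-b.$$

The weights in (1) have mean age at most $\mu/(1-\mu)$. So (14) at the earlier steps gives

$$\|\Delta_t-\bar\Delta_t\|_F\le\beta\eta(1+2\alpha)\|H\|_F\,\frac\mu{1-\mu}. \tag{15}$$

The descent lemma for $\ell$ now yields

$$f(X_t)\le f(X_{t-1})-\eta\bigl((1-\alpha)\|M_t\|_*-b\bigr)+\tfrac12(1+2\alpha)^2\eta B.$$

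By (13), the decrease exceeds $\eta B/2=F/T$. This completes the induction.

**Part 3: the first inactive step.** Since $f\ge0$, the $T$ steps cannot all be active. At the first inactive step $t$, (15) still holds, and it gives $\|\nabla f(X_{t-1})-M_t\|_*\le(1+2\alpha)B/2$. Therefore

$$\|\nabla f(X_{t-1})\|_*\le2b+\Bigl(\frac{1+2\alpha+2\alpha^2}{1-\alpha}+\frac12+\alpha\Bigr)B.$$

The bracket is convex in $\alpha$, and equals $3/2$ at $\alpha=0$ and $6$ at $\alpha=1/2$. It is thus at most $3/2+9\alpha$. Every subsequence has a further one on which (5) holds eventually, which proves the theorem. $\blacksquare$

### A.7 Proof of Theorem 4 (SignMuon follows Muon)

**Proof idea.** The error $R$ in (2) has little effect on any activations. The error $E$ has little effect on activations of bounded spectral norm. We show that Muon's activations are close to such matrices, uniformly in $\varepsilon$, and then compare the runs step by step. The concentration argument in Part 1 is of the kind used by Louart, Liao and Couillet (2018).

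Write $\|A\|_r=\|A\|_F/\sqrt r$. With $\psi(b,z)=b\varphi'(z)$, which is odd, the backward pass is

$$B_p=H_p-Y,\qquad\Delta_i=\psi[B_i,Z_i],\qquad B_{i-1}=W_i^\top\Delta_i,\qquad G_i=\Delta_iH_{i-1}^\top.$$

**Part 1: Lipschitz approximants.** A *model* with constant $\Lambda$ is a matrix-valued function of the seeds with three properties:

- it is $\Lambda$-Lipschitz in the Frobenius norm;
- its spectral norm is at most $\Lambda$;
- negating all seeds that involve a given type negates the model if it involves that type, and leaves it unchanged otherwise.

Call $A$ *tame* if for every $\omega>0$ there are models $A'$, with a constant independent of $n$ and $\varepsilon$, such that almost surely $\limsup_n\|A-A'\|_r\le\omega$.

The second property can be obtained from the other two. The third makes $A'$ centred, so $x^\top A'y$ is $\Lambda/\sqrt n$-subgaussian for unit vectors $x,y$. A union bound over two $1/4$-nets gives $\|A'\|=O(\Lambda)$ almost surely for all large $n$. We may clip at that level.

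Let $A'_J$ be an $n\times r$ model with its entries truncated at $J/\sqrt n$. Subgaussianity gives $\mathbb E\|A'-A'_J\|_r^2\to0$ as $J\to\infty$, uniformly in $n$ and $\varepsilon$. The function $\|A'-A'_J\|_F$ is Lipschitz, so by concentration the same holds for the almost sure upper limit in $n$. For any $B,Z,Z'$ and any model $B'$,

$$\|\psi[B,Z]-\psi[B'_J,Z']\|_r\le\|\varphi'\|_\infty\|B-B'_J\|_r+J\operatorname{Lip}(\varphi')\|Z-Z'\|_r. \tag{16}$$

**Part 2: Muon's run is tame.** We induct over the computation of $Y$, $Z_i$, $H_i$, $B_i$, $\Delta_i$ and the updates $Q=h(M)$. Each seed eventually equals its $\operatorname{clip}_3$, which is a model. Sums and products of models are models, and the Lipschitz map $\varphi$ preserves tameness. Three cases remain.

- *Multiplication by a weight or its transpose.* A weight is a seed plus a combination of earlier updates. For an update $Q$ we have $\|QA-Q'A'\|_r\le\|A-A'\|_r+\|Q-Q'\|_r\|A'\|$. Choose $A'$ first and then $Q'$.
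- *The map $\psi$.* In (16), choose $B'$, then $J$, then $Z'$. The approximant $\psi[B_J',Z']$ is Lipschitz.
- *An update.* Replace the factors of $M=\sum_sc_s\Delta_sH_s^\top$ by models, and apply (7) and (9).

**Part 3: comparison.** Write $\widetilde A\approx A$ if $\limsup_n\|\widetilde A-A\|_r$ is almost surely bounded by a deterministic quantity that tends to zero with $\varepsilon$. We prove $\widetilde A\approx A$ for all matrices of Part 2, in the order in which they are computed. Assume $T\varepsilon\le1/9$.

The cap keeps the weights $\widetilde W$ bounded in spectral norm. Each $\widetilde Q=h(\widetilde M)$ has rank at most $Tr$. Pass to a subsequence on which every $|\widetilde Q|$ converges. If the limit is positive, $\widetilde Q$ is signable. If it is zero, then $\|\mathcal S(\widetilde Q)\|_F=o(\sqrt n)$, which (O1) allows. So the SignMuon run is a program.

Apply Theorem 1 with $u=\sqrt{Tr}$ and with $T\varepsilon$ in place of $\varepsilon$. In the case of a zero limit, take $R=0$ instead. The cap fixes $\widetilde Q+R$, whose spectral norm is at most $2$. So by (6),

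$$\operatorname{clip}_K\mathcal S(\widetilde Q)=\widetilde Q+R+E,\qquad\|R\|\le3\sqrt{T\varepsilon},\qquad\|E\|_r\le C\sqrt T\,(T\varepsilon)^{1/3}.$$

If all earlier updates satisfy $\widetilde Q\approx Q$, it follows that $\widetilde W-W=\bar R+\bar E$, with $\|\bar R\|=O(\sqrt\varepsilon)$ and $\bar E\approx0$. Let $\widetilde A\approx A$, where $A$ is tame with model $A'$. Then

$$\widetilde W\widetilde A-WA=\widetilde W(\widetilde A-A)+(\widetilde W-W)(A-A')+(\bar R+\bar E)A'.$$

The first term is $\approx0$. The second is as small as we wish by the choice of $A'$, uniformly in $\varepsilon$. For that choice, the third has norm at most $\|\bar R\|\|A'\|_r+\|\bar E\|_r\|A'\|$, which tends to zero with $\varepsilon$. The same argument applies to transposed weights.

The relation $\approx$ passes through $\varphi$ by the Lipschitz bound. It passes through $\psi$ by (16), applied to both runs with the same $B_J'$ and with $Z'=Z$. It passes to the next updates by (7) and (9). This completes the induction.

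Finally, $\|H_p-Y\|_r$ is bounded uniformly in $\varepsilon$, so $\widetilde H_p\approx H_p$ also gives the claim about the losses. $\blacksquare$
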